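\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\xs}{x^{\ast}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Pass Complexity of Affine Rank Minimization with Orthogonally Invariant Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative algorithms for affine rank minimization access the measurement operator through products with it and its adjoint. We determine the smallest error that any algorithm can reach in $t$ passes of such products. The operator is left- and right-orthogonally invariant, the noise is Gaussian with positive variance, the rank is proportional to the side lengths, and $t$ is fixed as the number $n$ of unknowns grows. The lower bound allows unlimited computation and $o(n)$ vectors per pass. It is given by a continued fraction, and a new turbo-type algorithm attains it with at most $t$ vectors per pass. As the noise vanishes, we obtain the optimal convergence rate. Let $\alpha$ be the fraction of degrees of freedom, assumed smaller than the measurement rate $\delta$, and let the nonzero singular values of the signal have an atomless limiting law. Then the best error is $\varrho^{t+o(t)}$, where $(1-\alpha)\sum_jP_j(0)^2\varrho^j=1$ and the $P_j$ are the orthonormal polynomials of the operator's spectrum. For Haar partial orthogonal operators, the optimal algorithm is the TARM iteration with optimal singular value shrinkage, and $\varrho=\alpha(1-\delta)/(\delta(1-\alpha))$.
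\end{abstract}

\section{Introduction}
Many problems in imaging, system identification and machine learning ask for a rank-$r$ matrix $X^\ast\in\RR^{n_1\times n_2}$ given a small number of linear measurements. With $n=n_1n_2$ and $\xs=\mathrm{vec}(X^\ast)$, the data are
\begin{equation}\label{model}
y=A\xs+\sigma w\in\RR^m,
\end{equation}
where $m<n$ and $w$ is standard Gaussian. Finding $X^\ast$ is the noisy affine rank minimization (ARM) problem. Nuclear norm minimization solves it under suitable conditions on $A$ \cite{rfp}. At large scale one uses iterations such as SVP \cite{svp}, NIHT \cite{niht} and RGrad \cite{rgrad}, which only multiply vectors by $A$ and $A^T$.

Xue, Yuan, Ma and Ma \cite{tarm} added an extrinsic step, taken from turbo compressed sensing \cite{turbo}, to this type of iteration. They designed their algorithm, TARM, to converge faster than its predecessors. They confirmed this numerically and derived a state evolution under two decoupling assumptions. Their work raises the question of how fast an ARM algorithm can possibly converge, and how that limit depends on the spectrum of $A$.

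Much is now known about particular algorithms. State evolution has been proved for turbo-type iterations, also called orthogonal or vector approximate message passing (AMP) \cite{oamp,vamp,takeuchi}, including those with non-separable Lipschitz denoisers \cite{plugin}. For a general spectrum, each of their iterations solves a linear system. Convolutional AMP and memory AMP \cite{camp,mamp} reach the same fixed point using products alone, but these results do not identify the fewest products needed. For Gaussian operators, AMP with optimal singular value shrinkage was studied in \cite{rg}, and the error achievable with full access to $A$ was found in \cite{xu}.

The closest lower bounds are those of Celentano, Montanari and Wu \cite{cmw} and Montanari and Wu \cite{mw}. They show that AMP is optimal, iteration by iteration, among Lipschitz first-order methods for matrices with i.i.d.\ entries. For spiked models, related optimality results cover iterations that may apply any function of a rotationally invariant matrix \cite{dlm}, and low-degree polynomials \cite{fjsw}. Lower bounds for unrestricted algorithms are known for linear-algebraic tasks \cite{ser,chewi}, and for sensing in which the algorithm designs the measurements \cite{kw}. Orthogonal polynomials give average-case optimal linear iterations for quadratic problems \cite{ps}. To our knowledge, no earlier result gives the optimal error per pass for (\ref{model}) with a structured signal and a non-Gaussian operator.

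In this paper we find that error for left- and right-orthogonally invariant operators, with $\sigma>0$, in the limit $n\to\infty$ at a fixed number of passes. We construct an algorithm, termed Krylov TARM (KTARM), and prove that no algorithm using the same number of passes does better (Theorem~\ref{thm1}). The competitor may be discontinuous, may compute without limit, and may submit $o(n)$ vectors in every pass. The theorem applies to a general class of signal distributions, which includes bounded i.i.d.\ sparse signals. For matrices of proportional rank it yields an explicit optimal convergence rate as $\sigma\downarrow0$ (Theorem~\ref{thm2}). The proof uses the conditioning technique of \cite{bm,vamp,takeuchi} and a block Krylov oracle in the spirit of \cite{chewi}. Its new ingredient is a two-sided information estimate, which replaces all regularity assumptions on the competitor.

\section{The KTARM Algorithm}
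\subsection{Algorithm Description}
Put $M=A^TA$, and let $\mu$ be its limiting eigenvalue distribution. We take $\mu$ compactly supported, with $\mu(\{0\})=1-\delta$ and $0<\delta<1$. Let $L\le\infty$ be the number of nonzero points in its support. Denote by $P_j$, $0\le j\le L$, the orthonormal polynomials of $\mu$, and by $Q_j$, $0\le j<L$, those of $\lambda\,\mu(d\lambda)$. All leading coefficients are positive. The polynomial $\lambda Q_j$ is $\mu$-orthogonal to all polynomials of degree below $j$. Hence
\begin{equation}\label{gk}
\lambda Q_j(\lambda)=a_jP_j(\lambda)+b_{j+1}P_{j+1}(\lambda)
\end{equation}
with $a_j,b_{j+1}>0$. These are the Golub--Kahan bidiagonalization coefficients \cite{gk}.

Like TARM, Algorithm~\ref{alg} has a linear module (Line 3) and a denoising module (Lines 4--6). The denoiser $\cD_\gamma$ estimates $\xs$ from $\gamma\xs$ plus white Gaussian noise of variance $\gamma$. Its mean square error per entry is $\psi(\gamma)$. Both are specified in Assumption~\ref{as2}. The difference from TARM lies in Line 3, where the extrinsic estimate formed $j$ iterations earlier is filtered by $P_j$.

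\begin{algorithm}
\caption{KTARM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y$, $x_0=0$, $\kappa_0=1$
\FOR{$t=1,2,\dots$}
\STATE $\ell=\min(t,L)$; get $\gamma_t,c_j,f_j$ from (\ref{back}), (\ref{forw})
\STATE $h_t=\sum_{j=0}^{\ell-1}c_jQ_j(M)A^Ty+\sum_{j=1}^{\ell}\kappa_{t-j}f_jP_j(M)x_{t-j}$
\STATE $z_t=\cD_{\gamma_t}(h_t)$
\STATE $\kappa_t=1/\psi(\gamma_t)-\gamma_t$
\STATE $x_t=(z_t/\psi(\gamma_t)-h_t)/\kappa_t$
\ENDFOR
\ENSURE $z_t$
\end{algorithmic}
\end{algorithm}

The algorithm stores the vectors $M^jA^Ty$ and $M^jx_s$. Iteration $t$ advances at most $\min(t,L)$ of these sequences by one step, all in parallel.

\subsection{Determining the Parameters of KTARM}
At iteration $t$, set $\Gamma_\ell=0$ and compute, for $j=\ell,\dots,1$,
\begin{equation}\label{back}
W_{j-1}=\sigma^2+\frac{b_j^2}{\kappa_{t-j}+\Gamma_j},\qquad \Gamma_{j-1}=\frac{a_{j-1}^2}{W_{j-1}}.
\end{equation}
Put $\gamma_t=\Gamma_0$ and $f_0=1$. Then compute, for $j=1,\dots,\ell$,
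\begin{equation}\label{forw}
c_{j-1}=\frac{a_{j-1}f_{j-1}}{W_{j-1}},\qquad f_j=-\frac{b_jc_{j-1}}{\kappa_{t-j}+\Gamma_j}.
\end{equation}
Thus $\gamma_t$ is the continued fraction with $\ell$ levels
\begin{equation}\label{cf}
\gamma_t=\cfrac{a_0^2}{\sigma^2+\cfrac{b_1^2}{\kappa_{t-1}+\cfrac{a_1^2}{\sigma^2+\cfrac{b_2^2}{\kappa_{t-2}+\cdots}}}}.
\end{equation}
Together with Line 5, this is a deterministic recursion. We write
\[
e_t=\kappa_t(\xs-x_t),\qquad \xi_t=h_t-\gamma_t\xs
\]
for the scaled errors of the two modules. Lines 5 and 6 give
\begin{equation}\label{res}
(\xs-z_t)/\psi(\gamma_t)=e_t-\xi_t.
\end{equation}

\begin{lemma}\label{lem1}
We have $a_jf_j+b_{j+1}f_{j+1}=\sigma^2c_j$ for $0\le j<\ell$, and
\begin{equation}\label{xi}
\xi_t=\sigma\sum_{j=0}^{\ell-1}c_jQ_j(M)A^Tw-\sum_{j=1}^{\ell}f_jP_j(M)e_{t-j}.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{back}) and (\ref{forw}), $a_jf_j=W_jc_j=\sigma^2c_j-b_{j+1}f_{j+1}$. Also $a_jc_j=\Gamma_jf_j$, where $a_\ell c_\ell$ is read as $0$. Therefore $a_0c_0=\gamma_t$ and $b_jc_{j-1}+a_jc_j=-\kappa_{t-j}f_j$. By (\ref{gk}),
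\[
\textstyle\sum_{j<\ell}c_j\lambda Q_j=\gamma_t-\sum_{j=1}^\ell\kappa_{t-j}f_jP_j.
\]
Now substitute $A^Ty=M\xs+\sigma A^Tw$ in Line 3.
\end{proof}

\section{Optimality Among All Algorithms}
\subsection{Preliminaries}
We use $|u|$ for the Euclidean norm, $\ip uv=u^Tv/n$, and $\|u\|^2=\ip uu$. Limits of random quantities are in probability as $n\to\infty$. The notation $u\approx v$ means $\|u-v\|\to0$. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$.

\begin{definition}
A \emph{$t$-pass algorithm with block size $k$} receives $y$ and an independent random seed. In each of $t$ passes it chooses $k$ vectors of $\RR^n$ and receives their images under $A$. It then chooses $k$ vectors of $\RR^m$ and receives their images under $A^T$. Its choices and its output are arbitrary measurable functions of what it has received. It may know the distributions of $A$, $\xs$ and $w$.
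\end{definition}

KTARM produces $z_t$ in $t$ passes. SVP, NIHT, RGrad and the AMP algorithms that use only products also fit this definition.

\begin{assumption}\label{as1}
$A=U_A\Sigma_AV_A^T$, where $U_A$ and $V_A$ are Haar orthogonal matrices. The matrix $\Sigma_A$ is deterministic, has rank $m$ and has bounded norm. We have $m/n\to\delta$, and the eigenvalue distribution of $M$ tends to $\mu$. If $L<\infty$, all eigenvalues of $M$ lie in the support of $\mu$. The level $\sigma>0$ is fixed, and $U_A,V_A,\xs,w$ are independent.
\end{assumption}

This covers both operator types considered in \cite{tarm}: Haar partial orthogonal operators ($AA^T=I$), and Gaussian operators after conditioning on their singular values.

A \emph{Gaussian observation} of precision $\gamma\ge0$ is a vector $Y_\gamma=\gamma\xs+\sqrt\gamma\,g$, with $g$ standard Gaussian and independent of $\xs$.

\begin{assumption}\label{as2}
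$\E\xs=0$, $\|\xs\|\le C$ and $\|\xs\|\to1$. There are a positive continuous function $\psi$ on $[0,\infty)$ and maps $\cD_\gamma:\RR^n\to\{\|z\|\le C\}$ such that, for each $\gamma\ge0$:

(a) $\|\xs-\E[\xs|Y_\gamma]\|^2\to\psi(\gamma)$;

(b) $\cD_\gamma(h)\approx\E[\xs|Y_\gamma]$ whenever $h\approx Y_\gamma$.
\end{assumption}

This is an assumption on the signal alone. Linear estimation gives $\psi(\gamma)\le1/(1+\gamma)$, so $\kappa_t\ge1$. The assumption holds for bounded i.i.d.\ entries of mean zero and variance one, since their scalar posterior mean is Lipschitz. We verify it for low-rank matrices in Section~\ref{sec4}.

\subsection{State Evolution}
The main result follows. Its proof is given in Appendices~\ref{apA} and \ref{apB}.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1} and \ref{as2} hold, and fix $t\ge1$.

(a) KTARM satisfies $\|z_t-\xs\|^2\to\psi(\gamma_t)$.

(b) The output $\hat x$ of any $t$-pass algorithm with block size $o(n)$ satisfies, for every $\varepsilon>0$,
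\[
\Pr\{\|\hat x-\xs\|^2\le\psi(\gamma_t)-\varepsilon\}\to0.
\]
If $\|\hat x\|$ is bounded in probability, then moreover
\[
\|\hat x-\xs\|^2-\|\hat x-z_t\|^2\to\psi(\gamma_t).
\]
\end{theorem}

A single algorithm is therefore optimal at every $t$, and any other optimal algorithm asymptotically returns the same estimate.

\begin{remark}\label{remT}
For a partial orthogonal operator, $L=1$, $a_0^2=\delta$ and $b_1^2=1-\delta$. Line 3 becomes
\[
h_t/\gamma_t=x_{t-1}+\delta^{-1}A^T(y-Ax_{t-1}),
\]
and Line 6 is the extrinsic step of \cite{tarm} with $\alpha_t=\gamma_t\psi(\gamma_t)$ and $c_t=1/(1-\alpha_t)$. So KTARM is exactly TARM with the denoiser $\cD_{\gamma_t}$, and it uses one vector per pass.

For i.i.d.\ $\mathcal N(0,1/n)$ entries, $a_j^2=\delta$ and $b_j^2=1$. Then (\ref{cf}) reduces to $\gamma_t=\delta/(\sigma^2+\psi(\gamma_{t-1}))$, the state evolution of AMP. In this case Theorem~\ref{thm1} extends the linear-regression bound of \cite{cmw,mw} to unrestricted algorithms.
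\end{remark}

\begin{remark}
The condition $\sigma>0$ cannot be dropped from Theorem~\ref{thm1}. If $\sigma=0$ and $\xs$ has $\pm1$ entries, the single equation $u^Ty=(A^Tu)^T\xs$ determines $\xs$ almost surely. A limit on the block size is also needed, since $m$ vectors reveal all of $A$.
\end{remark}

\section{Low-rank Matrix Recovery}\label{sec4}
\subsection{Denoiser Design}
\begin{assumption}\label{as3}
$n_1\le n_2$, $n_1/n_2\to\beta\in(0,1]$ and $r/n_1\to\eta\in(0,1)$. The matrix $X^\ast$ has independent Haar left and right singular vectors. Its singular values are $\sqrt{n_2}\,\theta_i$, where the $\theta_i\in[0,K]$ are deterministic and exactly $r$ of them are nonzero. Their empirical law tends to a law $\nu_\ast$ with second moment one.
\end{assumption}

The fraction of degrees of freedom is
\[
\alpha=\lim\frac{r(n_1+n_2-r)}{n}=\eta(1+\beta-\beta\eta).
\]
We call $\nu_\ast$ \emph{diffuse} if it has mass $1-\eta$ at zero and no other atom. An example is the limiting law of a normalized product of two Gaussian factors.

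\begin{lemma}\label{lem2}
Assumption~\ref{as3} implies Assumption~\ref{as2}. The denoiser $\cD_\gamma$ and a consistent estimate of $\psi(\gamma)$ can be computed by one singular value decomposition and one linear program, without knowledge of $r$ or $\nu_\ast$. Moreover, $\gamma\psi(\gamma)\le\alpha$ for all $\gamma$. If $\nu_\ast$ is diffuse, then $\gamma\psi(\gamma)\to\alpha$ as $\gamma\to\infty$.
\end{lemma}

The optimal shrinker and its error were derived in \cite{troiani}. He et al.\ \cite{he} show that the shrinker and $\gamma\psi(\gamma)$ are monotone, and they give the limit $\alpha$ for Gaussian factors. Appendix~\ref{apC} contains a self-contained proof of the form needed here.

Replacing $\psi(\gamma_t)$ by its estimate changes each iterate of KTARM by $o(1)$. The resulting algorithm commutes with $X\mapsto O_1XO_2^T$ for orthogonal $O_1,O_2$, if ties among singular values are broken at random. The law of $A$ is invariant under the same maps. Hence Theorem~\ref{thm1}(a) holds for every \emph{deterministic} $X^\ast$ with the singular values of Assumption~\ref{as3}. The algorithm need not know these values, while the lower bound applies even to algorithms that do.

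\subsection{Convergence Rate}
Let $\mathcal E_t=\lim_{\sigma\downarrow0}\psi(\gamma_t)$. Let $\mathsf T(\varepsilon)$ be the least $t$ with the following property: for some $\sigma>0$, a $t$-pass algorithm with block size $o(n)$ achieves $\|\hat x-\xs\|^2\le\varepsilon$ with probability tending to one.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1} and \ref{as3} hold, with $\alpha<\delta$. The equation
\begin{equation}\label{rate}
(1-\alpha)\sum_{j=0}^{L}P_j(0)^2\varrho^j=1
\end{equation}
has a unique root $\varrho\in(0,1)$. We have $\mathcal E_t\le C_0\varrho^t$, where $C_0$ depends only on $\mu$ and $\alpha$. If $\nu_\ast$ is diffuse, then $\mathcal E_t^{1/t}\to\varrho$, and
\begin{equation}\label{passes}
\mathsf T(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\varrho)}\qquad(\varepsilon\downarrow0).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{apD}. Neither $\varrho$ nor $C_0$ depends on the condition number of $X^\ast$.

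\subsection{Comparison of Operators}
By (\ref{gk}), $P_j(0)^2=\prod_{i=1}^ja_{i-1}^2/b_i^2$. For partial orthogonal and Gaussian operators, (\ref{rate}) gives
\[
\varrho_\perp=\frac{\alpha(1-\delta)}{\delta(1-\alpha)},\qquad \varrho_{\rm G}=\frac{\alpha}{\delta}.
\]
One experiment of \cite{tarm} uses $n_1=n_2=1000$, $r=50$ and $\delta=0.39$. At these ratios the two limits are $7.7$ dB and $6.0$ dB per pass.

For Gaussian operators, memory is useful. Keeping only the first level of (\ref{cf}) gives the noiseless transfer function of TARM's linear module in \cite[Theorem 1]{tarm}. That recursion has the larger factor $\alpha/(\delta(1-\alpha))$.

The rate $\varrho_\perp$ is a limit for all right-orthogonally invariant operators, even when their left singular structure is known.

\begin{corollary}
Let $V_A$ be Haar and independent of $(U_A,\Sigma_A)$, with $\|A\|_\op\le K_A$ and $m/n\to\delta\in(\alpha,1)$. Let Assumption~\ref{as3} hold with $\nu_\ast$ diffuse. Even if $U_A$ and $\Sigma_A$ are given to the algorithm,
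\[
\mathsf T(\varepsilon)\ge(1-o(1))\log(1/\varepsilon)/\log(1/\varrho_\perp).
\]
\end{corollary}
\begin{proof}
Write $A=BA_0$, where $A_0$ consists of the first $m$ rows of $V_A^T$ and $B$ is known. Each product with $A$ or $A^T$ costs one product with $A_0$ or $A_0^T$. We can generate $y$ from $A_0\xs+(\sigma/K_A)w'$ by applying $B$ and adding Gaussian noise of covariance $\sigma^2(I-BB^T/K_A^2)$. Now apply Theorem~\ref{thm2} to $A_0$.
\end{proof}

\section{Conclusions}
For orthogonally invariant operators and positive noise, the smallest asymptotic error after $t$ passes is determined by (\ref{cf}), and a turbo-type algorithm attains it. For low-rank matrices with a diffuse spectrum, the optimal small-noise rate is the root of (\ref{rate}). Our analysis does not cover a number of passes growing with $n$, a lower bound at $\sigma=0$, or structured operators such as entry selection and the partial cosine transform. For a general spectrum, it also leaves open the optimal rate with only one vector per pass.

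\appendices
\section{Information Carried by the Products}\label{apA}
Let $\pi$ be the law of $\xs$, and put $\Psi(\gamma)=\frac12\int_0^\gamma\psi$. We use the I-MMSE identity \cite{gsv}: if the noise in $Y_s$ is independent of $(\xs,T)$, then
\[
\tfrac{d}{ds}I(\xs;Y_s\,|\,T)=\tfrac n2\,\E\|\xs-\E[\xs|T,Y_s]\|^2 .
\]
In particular, $I(\xs;Y_\gamma)=n\Psi(\gamma)+o(n)$.

Call a pair $(T,h)$ \emph{$\gamma$-Gaussian} if $h$ is a function of $T$, $h\approx Y_\gamma$ for some Gaussian observation $Y_\gamma$, and
\[
I(\xs;T)\le n\Psi(\gamma)+o(n).
\]

\begin{lemma}\label{lem3}
Let $(T,h)$ be $\gamma$-Gaussian, and let $k=o(n)$.

(a) The sum of the $k$ largest eigenvalues of $\mathrm{Cov}(\xs|T)$ has expectation $o(n)$. Every $T$-measurable subspace $\mathcal S$ of dimension at most $k$ satisfies $\Pi_{\mathcal S}(\xs-\cD_\gamma(h))\approx0$.

(b) Let $Y'_s$ be a Gaussian observation whose noise is independent of $(\xs,T,Y_\gamma)$. Then $((T,Y'_s),h+Y'_s)$ is $(\gamma+s)$-Gaussian.
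\end{lemma}
\begin{proof}
Put $\epsilon_n(s)=\E\|\xs-\E[\xs|T,Y'_s]\|^2$. This is bounded and nonincreasing in $s$. The vector $Y_\gamma+Y_s'$ is a Gaussian observation of precision $\gamma+s$. The estimator $\cD_{\gamma+s}(h+Y'_s)$ therefore gives
\begin{equation}\label{up}
\limsup\epsilon_n(s)\le\psi(\gamma+s).
\end{equation}
Integrating (\ref{up}) proves (b).

For the reverse bound, truncate $h$ to a large ball, so that $\E\|h-Y_\gamma\|\to0$. Let $\Lambda(x,v)$ be the log-density, relative to $\pi$, of the probability measure proportional to
\[
\exp\big(v^Tx-(\gamma+s)|x|^2/2\big)\,\pi(dx).
\]
It is $2C\sqrt n$-Lipschitz in $v$. Nonnegativity of relative entropy gives
\begin{align*}
I(\xs;T,Y_s')&\ge\E\Lambda(\xs,h+Y'_s)\\
&\ge\E\Lambda(\xs,Y_\gamma+Y'_s)-o(n)\\
&=n\Psi(\gamma+s)-o(n).
\end{align*}
Subtracting $I(\xs;T)$, we get $\int_0^s\epsilon_n\ge\int_0^s\psi(\gamma+u)\,du-o(1)$. With (\ref{up}), this shows that $\epsilon_n\to\psi(\gamma+\cdot)$ in $L^1$ on bounded intervals. By monotonicity of $\epsilon_n$, continuity of $\psi$ and (\ref{up}), the convergence holds at every $s\ge0$. At $s=0$, the orthogonality principle then gives $\E[\xs|T]\approx\cD_\gamma(h)$.

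Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\mathrm{Cov}(\xs|T)$. Linear estimation given $T$ shows that $n\epsilon_n(s)\le\E\sum_iv_i/(1+sv_i)$. Hence
\[
\E\sum_{i\le k}v_i\le n\big(\epsilon_n(0)-\epsilon_n(s)\big)+k/s .
\]
Divide by $n$, let $n\to\infty$, and then let $s\downarrow0$. This proves the first claim in (a). The second follows because the left side bounds $\E|\Pi_{\mathcal S}(\xs-\E[\xs|T])|^2$.
\end{proof}

A \emph{transcript} $T$ consists of $y$, a seed, and $o(n)$ adaptively chosen products $Av$ and $A^Tu$. In the next two lemmas, $\cR\subset\RR^n$ and $\cL\subset\RR^m$ are $T$-measurable subspaces of dimension $o(n)$. Together they contain $y$ and all queries and answers. We abbreviate $\cR+\mathrm{span}(\xs)$ to $\cR+\xs$.

\begin{lemma}\label{lem4}
Given $(T,\xs)$, the pair $(A,w)$ has the same law as $(O'AO,O'w)$, for all orthogonal $O$ fixing $\cR+\xs$ pointwise and $O'$ fixing $\cL$ pointwise.
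\end{lemma}
\begin{proof}
We use the following principle. If a law is invariant under a compact group and a random vector transforms with the group, then the conditional law given that vector is invariant under its stabilizer.

Given $\xs$ and the seed, $(A,w)$ is invariant under all $O'$ and all $O$ fixing $\xs$, and $y$ transforms by $O'$. Each later query is determined by the past. Under the subgroup fixing that query, its answer transforms with the group. The claim follows by induction on the queries.
\end{proof}

\begin{lemma}\label{lem5}
If $\Pi_\cR(\xs-\E[\xs|Y_\gamma])\approx0$ for some Gaussian observation $Y_\gamma$, then $I(\xs;T)\le n\Psi(\gamma)+o(n)$.
\end{lemma}
\begin{proof}
The joint law of $(\xs,A,y)$ is proportional to
\[
e^{-|y-Ax|^2/2\sigma^2}\,\pi(dx)\,\mathbb P(dA)\,dy .
\]
For fixed $y$ and seed, the answers are a function of $A$. Let $\mathbb P_T$ be the conditional law of $A$ under $\mathbb P$ given these answers. The posterior of $\xs$ given $T$ then has density $p(x)/\int p\,d\pi$ relative to $\pi$, where
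\[
p(x)=\int e^{-|y-Ax|^2/2\sigma^2}\,\mathbb P_T(dA).
\]
As in Lemma~\ref{lem4}, $\mathbb P_T$ is invariant under $A\mapsto AO$ when $O$ fixes $\cR$ pointwise. Thus $p(Ox)=p(x)$ for such $O$. Since $\sigma>0$ and $\|A\|_\op$ is bounded,
\begin{equation}\label{lip}
|\log p(x)-\log p(x')|\le C'n(1+\|y\|)\,\|x-x'\|
\end{equation}
whenever $\|x\|,\|x'\|\le C$.

Draw $x'$ from the posterior of $\xs$ given $Y_\gamma$, conditionally independently of everything else. Lemma~\ref{lem3}(a), applied to the pair $(Y_\gamma,Y_\gamma)$, gives $\Pi_\cR(x'-\E[\xs|Y_\gamma])\approx0$. So $\Pi_\cR x'\approx\Pi_\cR\xs$. Both $\|x'\|$ and $\|\xs\|$ tend to one. Hence some $O$ fixing $\cR$ satisfies $Ox'\approx\xs$, and (\ref{lip}) yields
\[
\E[\log p(\xs)-\log p(x')]=o(n).
\]

For every probability measure $\pi'$, Jensen's inequality gives $\log\int p\,d\pi\ge\int\log p\,d\pi'-\mathrm{KL}(\pi'\|\pi)$. Take $\pi'$ to be the posterior given $Y_\gamma$, and average. We obtain
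\begin{align*}
I(\xs;T)&=\E\log p(\xs)-\E\log\textstyle\int p\,d\pi\\
&\le\E[\log p(\xs)-\log p(x')]+I(\xs;Y_\gamma),
\end{align*}
which proves the lemma.
\end{proof}

\section{Proof of Theorem 1}\label{apB}
\subsection{An Enlarged Transcript}
Fix a competing algorithm. We run it alongside KTARM with one modification: if $\kappa_t=\kappa_{t-1}$, we reset $x_t$ to $x_{t-1}$. The proof will show that this changes $x_t$ by $o(1)$.

Start with $\cR=\{0\}$ and $\cL=\mathrm{span}(y)$. Pass $t$ has four steps.
\begin{enumerate}
\item Add $x_{t-1}$ to $\cR$, and then add the competitor's queries to $A$. Let the columns of $F_t$ span the orthogonal complement gained by this second addition.
\item Reveal $A$ on all of $\cR$, and add $A\cR$ to $\cL$.
\item Add the competitor's queries to $A^T$ to $\cL$. Let the columns of $G_t$ span the orthogonal complement gained.
\item Reveal $A^T$ on all of $\cL$, and add $A^T\cL$ to $\cR$.
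\end{enumerate}
We normalize $F_t^TF_t=nI$ and $G_t^TG_t=nI$. Let $T_t$ and $\cR_t$ be the transcript and the space $\cR$ after pass $t$. For fixed $t$, all dimensions are $o(n)$. The transcript $T_t$ determines $z_t$ and the competitor's output, and $h_t\in\cR_t$.

\subsection{Independent Krylov Sequences}
Let $H(v,u)=(A^Tu,Av)$ on $\RR^n\oplus\RR^m$. A \emph{right} (or \emph{left}) \emph{block} is a matrix with $o(n)$ columns in $\RR^n$ (or $\RR^m$). Blocks $B_i$ with weights $s_i\ge0$ form a \emph{free family} if, for every polynomial $\phi$ and all $i,j$,
\[
\Big\|\tfrac1nB_i^T\phi(H)B_j-1_{\{i=j\}}\,s_i\Big(\int\phi\,d\mu_i\Big)I\Big\|_\op\to0.
\]
Here $\mu_i$ is the law of $\pm\sqrt\lambda$ with a uniform sign. For a right block $\lambda\sim\mu$, and for a left block $\lambda\sim\mu(\cdot\,|\lambda>0)$. By concentration on the sphere, $\xs$ and $w$ form a free family with weights $1$ and $\delta$.

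\begin{lemma}\label{lem6}
In the setting of Lemma~\ref{lem4}, take a free family consisting of $w$ and of $(T,\xs)$-measurable blocks with columns in $\cR+\xs$ or $\cL$. Let $B$ be a $(T,\xs)$-measurable block with $\|B^TB/n-sI\|_\op\to0$. Suppose that either $B$ is a right block with $\|\Pi_{\cR+\xs}B\|_\op/\sqrt n\to0$, or $B$ is a left block with $\Pi_\cL B=0$. Then $B$ can be added to the family with weight $s$.
\end{lemma}
\begin{proof}
The case $s=0$ is immediate. Otherwise, a negligible change makes $B^TB=nsI$ and makes $B$ exactly orthogonal to $\cR+\xs$ or to $\cL$.

Apply Lemma~\ref{lem4} with a Haar rotation of the relevant orthogonal complement. In each product $B^T\phi(H)B_j$ and $B^T\phi(H)B$, this replaces $B$ by a uniformly random frame in that complement, independent of $A$ and $w$. The complement has codimension $o(n)$, so it changes normalized traces by $o(1)$.

For fixed unit coefficient vectors on both sides, concentration on the sphere bounds the probability of a deviation $\varepsilon$ by $2e^{-c\varepsilon^2n}$. A union bound over nets of size $e^{o(n)}$ gives convergence in operator norm.
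\end{proof}

\subsection{The Induction}
Put $d_t=e_t-e_{t-1}$, and note that $e_0=\xs$. We prove the following for every $t$.
\begin{itemize}
\item[(I)] $(T_t,h_t)$ is $\gamma_t$-Gaussian. Its Gaussian observation is a function of $(T_t,\xs)$ and of independent auxiliary variables.
\item[(II)] The blocks $\xs$, $w$ and $d_s,F_s,G_s$ for $1\le s\le t$ form a free family. The weight of $d_s$ is $\kappa_s-\kappa_{s-1}\ge0$, and those of $F_s,G_s$ are one.
\item[(III)] Identity (\ref{res}) holds with $\approx$ in place of equality.
\end{itemize}
For $t=0$, take $\gamma_0=0$ and $h_0=z_0=0$. Then (I) follows from Lemma~\ref{lem5} with $\cR=\{0\}$, and the other claims are clear. Now assume (I)--(III) at time $t-1$. Let $T^-$ and $\cR^-$ be the transcript and the space $\cR$ just before step 4 of pass $t$.

\emph{Step 1: the competitor's new directions.} The space $\cR^-$ is $T_{t-1}$-measurable. Lemma~\ref{lem3}(a) gives
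\begin{equation}\label{old}
\Pi_{\cR^-}(\xs-z_{t-1})\approx0 .
\end{equation}
By (III), $z_{t-1}$ is within $o(1)$ of $\cR_{t-1}+\mathrm{span}(x_{t-1})$. Two facts follow. First, the projection of $\xs$ on the columns of $F_t$ is $o(1)$. Second,
\begin{equation}\label{sep}
\|\xs-\Pi_{\cR^-}\xs\|^2\to\psi(\gamma_{t-1})>0.
\end{equation}
So Lemma~\ref{lem6} adds $F_t$, and then $G_t$, to the free family. By (\ref{old}) and Lemma~\ref{lem5}, $(T^-,h_{t-1})$ is $\gamma_{t-1}$-Gaussian.

\emph{Step 2: the linear module.} Put $q_t=e_{t-1}-\xi_t$. We claim that
\begin{equation}\label{lin}
\Pi_{\cR_t}q_t\approx0.
\end{equation}
By (II), for $s,s'<t$,
\begin{align}
\ip{P_i(M)e_s}{P_j(M)e_{s'}}&\to1_{\{i=j\}}\kappa_{\min(s,s')},\notag\\
\ip{Q_i(M)A^Tw}{Q_j(M)A^Tw}&\to1_{\{i=j\}},\label{gram}
\end{align}
and inner products between these two types of vectors tend to zero.

The space $\cR_t$ is spanned by:
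\begin{itemize}
\item $Q_i(M)A^Ty$, for $i<\ell$;
\item $P_i(M)x_s$, for $1\le s<t$ with $\kappa_s>\kappa_{s-1}$ and $i\le\min(t-s,L)$;
\item the columns of boundedly many blocks $P_i(M)F_s$ and $Q_i(M)A^TG_s$.
\end{itemize}
The reset accounts for the omitted values of $s$. When $L<\infty$, higher degrees are redundant by Assumption~\ref{as1}.

The Gram matrix of this list has smallest eigenvalue bounded away from zero, with probability tending to one. Indeed, up to constant factors, the third group is asymptotically orthonormal and orthogonal to the other two, in operator norm. The first two groups contain boundedly many vectors, and their limiting Gram matrix is nonsingular. To see this, take a combination with limiting norm zero. Its $w$-component forces the coefficients of the first group to vanish, since $\sigma>0$. Its $d_s$-components, in decreasing order of $s$, force the remaining coefficients to vanish.

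It therefore suffices to test (\ref{lin}) against the list. By (\ref{xi}) and freeness, the vector of inner products of $q_t$ with the third group has Euclidean norm $o(1)$. By (\ref{xi}) and (\ref{gram}), for $0\le i\le\ell$,
\[
\ip{q_t}{P_i(M)e_s}\to f_i\kappa_s\quad\text{if }s\le\min(t-i,t-1).
\]
Since $x_s=e_0-e_s/\kappa_s$, inner products with the second group tend to zero. For the first group, (\ref{gk}) and Lemma~\ref{lem1} give
\[
\ip{q_t}{Q_i(M)A^Ty}\to a_if_i+b_{i+1}f_{i+1}-\sigma^2c_i=0.
\]
This proves (\ref{lin}).

The polynomial $P_0$ does not occur in (\ref{xi}). So $\ip{\xi_t}{e_s}\to0$ for $s<t$, and $\ip{q_t}{\xs}\to1$. By (\ref{lin}), $\ip{q_t}{h_t}\to0$. Substituting $h_t=\gamma_t\xs+\xi_t$ gives
\begin{equation}\label{norms}
\|\xi_t\|^2\to\gamma_t,\qquad\|q_t\|^2\to\kappa_{t-1}+\gamma_t.
\end{equation}

\emph{Step 3: a fresh Gaussian observation.} By (III),
\[
\xi_t-\xi_{t-1}\approx(\xs-z_{t-1})/\psi(\gamma_{t-1})-q_t.
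\]
By (\ref{old}) and (\ref{lin}), its projection on $\cR^-$ is $o(1)$. Its inner product with $\xs$ also tends to zero. Write $\Pi$ for the projection on $\cR^-+\xs$. Then (\ref{sep}) yields $\Pi(\xi_t-\xi_{t-1})\approx0$. Since $\xi_{t-1}\in\cR^-+\xs$, (\ref{norms}) gives
\[
\|\xi_t-\xi_{t-1}\|^2\to\Delta:=\gamma_t-\gamma_{t-1}\ge0.
\]

Take an auxiliary standard Gaussian vector $g'$. Let $u$ be the Euclidean unit vector in the direction of $(I-\Pi)(\xi_t-\xi_{t-1})$, or of $(I-\Pi)g'$ if the former vanishes. By Lemma~\ref{lem4}, given $(T^-,\xs)$ and the earlier auxiliary variables, $u$ is uniform on the unit sphere of the complement. Hence
\[
g=\Pi g'+|(I-\Pi)g'|\,u
\]
is standard Gaussian and independent of these variables. Also $\sqrt\Delta\,g\approx\xi_t-\xi_{t-1}$.

Put $Y'=\Delta\xs+\sqrt\Delta\,g$ and $Y_{\gamma_t}=Y_{\gamma_{t-1}}+Y'$. Then
\[
h_t\approx h_{t-1}+Y'\approx Y_{\gamma_t}.
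\]
By Lemma~\ref{lem3}(b), the pair $((T^-,Y'),h_{t-1}+Y')$ is $\gamma_t$-Gaussian. By Assumption~\ref{as2}, the vector $z'=\cD_{\gamma_t}(h_{t-1}+Y')$ satisfies $z'\approx z_t$, and
\begin{equation}\label{err}
\|\xs-z_t\|^2\to\psi(\gamma_t).
\end{equation}

\emph{Step 4: the other answers add no information.} Define the $(T^-,\xs,Y')$-measurable vector
\[
d'=\frac{\xs-z'}{\psi(\gamma_t)}-\big(e_{t-1}-\xi_{t-1}-\sqrt\Delta\,g\big).
\]
The term in parentheses is $\approx q_t$. By (\ref{res}), $d'\approx d_t$ before any reset.

Apply Lemma~\ref{lem3}(a) to the span of $\cR^-$, $Y'$ and $z'$. It shows that $\xs-z'$ is asymptotically orthogonal to $\cR^-$ and to $Y'$, and that $\ip{\xs-z'}{\xs}\to\psi(\gamma_t)$. The vector $q_t$ has the same two orthogonality properties, by (\ref{lin}) and $Y'\approx h_t-h_{t-1}\in\cR_t$. Also $\ip{q_t}{\xs}\to1$. So $d'$ is asymptotically orthogonal to each of $\cR^-$, $\xs$ and $Y'$. Let $\mathcal V$ be their joint span. By (\ref{sep}) and $\Pi g\approx0$, we conclude that $\Pi_{\mathcal V}d'\approx0$.

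The vector $Y'$ transforms with the rotations $O$ of Lemma~\ref{lem4}, if $g'$ is rotated along with $A$. So, given $(T^-,\xs,Y')$, the law of $\cR_t+\xs$ is invariant under rotations fixing $\mathcal V$. For a conditionally fixed $v\perp\mathcal V$, averaging over these rotations gives
\[
\E\big[\|\Pi_{\cR_t+\xs}v\|^2\,\big|\,T^-,\xs,Y'\big]\le\frac{o(n)}{n-\dim\mathcal V}\|v\|^2 .
\]
Taking $v=d'-\Pi_{\mathcal V}d'$, we obtain
\begin{equation}\label{fresh}
\Pi_{\cR_t+\xs}d_t\approx0.
\end{equation}

Now $(\xs-z_t)/\psi(\gamma_t)=q_t+d_t$. Equations (\ref{lin}) and (\ref{fresh}) give $\Pi_{\cR_t}(\xs-z_t)\approx0$, and Lemma~\ref{lem5} proves (I).

Since $q_t\in\cR_t+\xs$, equations (\ref{norms})--(\ref{fresh}) give
\[
\|d_t\|^2\to1/\psi(\gamma_t)-\kappa_{t-1}-\gamma_t=\kappa_t-\kappa_{t-1}.
\]
Lemma~\ref{lem6} and (\ref{fresh}) prove (II). If $\kappa_t=\kappa_{t-1}$, then $d_t\approx0$, so the reset changes $x_t$ by $o(1)$. This proves (III) and completes the induction.

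\subsection{Conclusion of the Proof}
Polynomials in $M$ have bounded norm, and $\cD_\gamma$ is stable by Assumption~\ref{as2}(b). By induction, the iterates with and without resets therefore differ by $o(1)$. So (\ref{err}) proves part (a).

For part (b), the space $\mathcal S=\mathrm{span}(\hat x,z_t)$ is $T_t$-measurable. By (I) and Lemma~\ref{lem3}(a), $\Pi_{\mathcal S}(\xs-z_t)\approx0$. Expanding the square gives
\begin{align*}
\|\hat x-\xs\|^2={}&\|\xs-z_t\|^2+\|\hat x-z_t\|^2\\
&-2\ip{\Pi_{\mathcal S}(\xs-z_t)}{\hat x-z_t}.
\end{align*}
The right side is at least $\|\xs-z_t\|^2-\|\Pi_{\mathcal S}(\xs-z_t)\|^2$. Both claims follow. \hfill$\square$

\section{Proof of Lemma 2}\label{apC}
Put $s=\sqrt\gamma$ and $X=X^\ast/\sqrt{n_2}$. After rescaling, the observation is $Y=sX+Z$, where $Z$ has i.i.d.\ $\mathcal N(0,1/n_2)$ entries. Let $\tau_1\le\dots\le\tau_{n_1}$ be the singular values of $Y$. Their empirical law converges to a deterministic law $\nu_s$ depending only on $s$, $\beta$ and $\nu_\ast$ \cite{ds}. Let $\zeta_s$ be its quantile function. We identify ordered $n_1$-vectors with step functions on $(0,1)$, so that $\tau\to\zeta_s$ in $L^2$. For an odd function $\phi$, the matrix $\phi(Y)$ is obtained by applying $\phi$ to the singular values. If $\phi$ is Lipschitz, this map is Lipschitz in Frobenius norm with the same constant.

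\emph{1) Monotonicity.} For $s>0$, the posterior mean is a positive multiple of the gradient of
\[
Y\mapsto\log\E_X\exp\big(sn_2\,\mathrm{tr}\,Y^TX\big).
\]
This function is convex and orthogonally invariant. The gradient of such a function shares the singular vectors of $Y$, with nonnegative singular values in the same order \cite{lewis}. So $\E[X|Y]$ has singular values $0\le\bar\theta_1\le\dots\le\bar\theta_{n_1}\le K$.

If $u_i,v_i$ are the singular vectors of $Y$, then
\[
\tfrac{d}{ds}\E\tau_i=\E\,u_i^TXv_i=\E\bar\theta_i.
\]
Consequently,
\begin{equation}\label{spread}
\E\tau_i\text{ and }\E(\tau_{i+1}-\tau_i)\text{ are nondecreasing in }s.
\end{equation}
Thus $\zeta_s-\zeta_0$ is nonnegative and nondecreasing. The Marchenko--Pastur singular value law $\nu_0$ has a bounded density that vanishes below $1-\sqrt\beta$. The same is therefore true of $\nu_s$.

\emph{2) The limiting shrinker.} Let $\tilde\nu$ be the symmetrization of $\nu$. For odd $\phi$ with bounded first and second derivatives, put
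\[
S_\nu(\phi)=\beta\!\iint\!\frac{\phi(x)-\phi(x')}{x-x'}\,d\tilde\nu\,d\tilde\nu+(1-\beta)\!\int\!\frac{\phi(x)}x\,d\tilde\nu .
\]
The divergence of $Y\mapsto\phi(Y)$ is \cite{cst}
\[
\sum_i\Big[\phi'(\tau_i)+(n_2-n_1)\frac{\phi(\tau_i)}{\tau_i}\Big]+2\sum_{i\ne j}\frac{\tau_i\phi(\tau_i)}{\tau_i^2-\tau_j^2}.
\]
Gaussian integration by parts and the Gaussian Poincar\'e inequality give $n_1^{-1}\mathrm{tr}\,Z^T\phi(Y)\to S_{\nu_s}(\phi)$ in mean square. Now use $sX=Y-Z$ and condition on $Y$. It follows that $sn_1^{-1}\mathrm{tr}\,X^T\phi(Y)$ and $sn_1^{-1}\sum_i\bar\theta_i\phi(\tau_i)$ both tend to the right side of
\begin{equation}\label{stein}
s\int_0^1D\,\phi(\zeta_s)\,du=\int x\phi\,d\nu_s-S_{\nu_s}(\phi).
\end{equation}

The set $\mathcal K$ of nondecreasing functions $(0,1)\to[0,K]$ is compact in $L^2$. The functions $\phi(\zeta_s)$ are dense in $L^2$, since $\nu_s$ has no atoms. Hence, for $s>0$, (\ref{stein}) has a unique solution $D_s\in\mathcal K$, and $\bar\theta\to D_s$ in $L^2$. Approximating $D_s$ by functions $\phi(\zeta_s)$ proves Assumption~\ref{as2}(a), with
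\[
\psi(\gamma)=1-\textstyle\int_0^1D_s^2\,du.
\]

The function $\zeta_s$ is $K$-Lipschitz in $s$. Compactness and uniqueness therefore make $D_s$ continuous in $s>0$. Taking $\phi(x)=x$ in (\ref{stein}) gives $\int D_s\zeta_0\le\int D_s\zeta_s=s$. So $D_s\to0$ as $s\downarrow0$, and $\psi$ is also continuous at $0$, where $\psi(0)=1$ and $\cD_0=0$.

\emph{3) The denoiser.} Enumerate the positive rationals as $k_1,k_2,\dots$, and put $\phi_l(x)=\sin(k_lx)/(1+k_l)^2$. These functions suffice to determine $D_s$ in (\ref{stein}).

Given $h$, reshape $h/\sqrt{\gamma n_2}$ into a matrix $\hat Y$, and insert its empirical singular values into (\ref{stein}). Choose a step function $\hat D\in\mathcal K$ minimizing the sum, over $l\le n_1$, of $2^{-l}$ times the absolute discrepancy for $\phi_l$. This is a linear program. Let $\cD_\gamma(h)$ have the singular vectors of $\hat Y$ and the singular values $\sqrt{n_2}\,\hat D$.

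If $h\approx Y_\gamma$, the singular values of $\hat Y$ tend to $\zeta_s$ in $L^2$. By compactness and uniqueness, $\hat D\to D_s$. Thus $1-\int\hat D^2\to\psi(\gamma)$.

Choose $\phi$ with $\|\phi(\zeta_s)-D_s\|_{L^2}\le\varepsilon$. Then $\cD_\gamma(h)$ and $\E[\xs|Y_\gamma]$ lie within $\varepsilon+o(1)$ of $\sqrt{n_2}\,\phi(\hat Y)$ and $\sqrt{n_2}\,\phi(Y)$, respectively. These last two differ by $o(1)$. This proves Assumption~\ref{as2}(b). The argument is unchanged if $\gamma$ is replaced by a consistent estimate.

\emph{4) The bound $\gamma\psi\le\alpha$.} Let $\omega$ be the density of $\tilde\nu_s$, and put
\[
\mathcal H(x)=\mathrm{p.v.}\!\int\frac{\omega(x')\,dx'}{x-x'},\qquad\chi=2\beta\mathcal H+\frac{1-\beta}{x}.
\]
Then $S_{\nu_s}(\phi)=\int\chi\phi\,d\tilde\nu_s$, so (\ref{stein}) gives $sD_s=\zeta_s-\chi(\zeta_s)$. Since $\int x^2d\nu_s=1+\gamma$ and $\int x\chi\,d\nu_s=1$,
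\begin{equation}\label{fisher}
\gamma\psi(\gamma)=1-\Phi,\qquad\Phi=\int\chi^2\,d\nu_s.
\end{equation}

The cube of the Cauchy transform of $\omega$ integrates to zero over $\RR$, which gives $\int\omega\mathcal H^2=\frac{\pi^2}3\int\omega^3$. For $\beta<1$ we also have $2\int\omega\mathcal H/x=-(\int\omega/x)^2=0$. Using $\omega(\zeta_s)=1/(2\zeta_s')$ almost everywhere, we get
\begin{equation}\label{local}
\Phi=\int_0^1\Big[\frac{\pi^2\beta^2}{3\zeta_s'(u)^2}+\frac{(1-\beta)^2}{\zeta_s(u)^2}\Big]du.
\end{equation}
At $s=0$ we have $\chi(x)=x$, so (\ref{local}) equals one for every aspect ratio.

Fix $n$ and let $s\to\infty$. By block elimination, the $n_1-r$ smallest singular values of $Y$ tend to those of an $(n_1-r)\times(n_2-r)$ Gaussian block. They are bounded by $\|Z\|_\op$, so their expectations converge too. By (\ref{spread}), on $(0,1-\eta)$ both $\zeta_s$ and its increments are at most those of
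\[
u\mapsto\sqrt{1-\beta\eta}\;\zeta^c_0\big(u/(1-\eta)\big).
\]
Here $\zeta_0^c$ is the pure-noise quantile function at aspect ratio $\beta(1-\eta)/(1-\beta\eta)$. Restrict (\ref{local}) to $(0,1-\eta)$, insert these bounds, and use the case $s=0$ at that ratio. The result is
\[
\Phi\ge(1-\eta)(1-\beta\eta)=1-\alpha.
\]

\emph{5) The limit.} By (\ref{fisher}), $\gamma\psi(\gamma)=\int\chi\,(x-\chi)\,d\nu_s$. The function $x-\chi$ agrees $\tilde\nu_s$-almost everywhere with a bounded, odd, nondecreasing function. Mollify that function and apply Fatou's lemma to the nonnegative integrands of $S_{\nu_s}$. This gives
\[
\gamma\psi(\gamma)\ge\E\Big[\beta s\,\frac{D_s(u)-D_s(u')}{\zeta_s(u)-\zeta_s(u')}+(1-\beta)\,s\,\frac{D_s(u)}{\zeta_s(u)}\Big],
\]
where $D_s,\zeta_s$ are extended as odd functions and $u,u'$ are independent and uniform on $(-1,1)$.

Let $\zeta_\ast$ be the odd extension of the quantile function of $\nu_\ast$. As $s\to\infty$, $\zeta_s/s\to\zeta_\ast$. Also $\|D_s-\zeta_\ast\|^2_{L^2(0,1)}\le\psi(\gamma)\to0$, by Mirsky's inequality. A second use of Fatou's lemma gives
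\begin{align*}
\liminf_{\gamma\to\infty}\gamma\psi(\gamma)\ge{}&\beta\Pr\{\zeta_\ast(u)\ne\zeta_\ast(u')\}\\
&+(1-\beta)\Pr\{\zeta_\ast(u)\ne0\}.
\end{align*}
The right side is positive, so the nonincreasing function $\psi$ is positive everywhere. For diffuse $\nu_\ast$, the right side equals $\beta(2\eta-\eta^2)+(1-\beta)\eta=\alpha$. \hfill$\square$

\section{Proof of Theorem 2}\label{apD}
Put $p_j=P_j(0)^2$, with $p_j=0$ for $j>L$. Polynomials are dense in $L^2(\mu)$. Parseval's identity for the indicator of $\{0\}$ therefore gives $\sum_{j\ge0}p_j=1/(1-\delta)$. Since $p_0=1$ and $p_1>0$, the left side of (\ref{rate}) increases continuously from $1-\alpha$ to $(1-\alpha)/(1-\delta)>1$ on $[0,1]$. So $\varrho$ exists, is unique, and is continuous in $\alpha$.

The recursion (\ref{cf}) is continuous at $\sigma=0$. Its limit is the renewal equation
\begin{equation}\label{renew}
\gamma_t=\sum_{j=1}^tp_j\kappa_{t-j},\qquad\mathcal E_t=\frac1{\kappa_t+\gamma_t}.
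\end{equation}
Put $\vartheta=(1-\alpha)/\alpha$. By Lemma~\ref{lem2}, $\kappa_t\ge\vartheta\gamma_t$. By (\ref{rate}), the numbers $\vartheta p_j\varrho^j$, $j\ge1$, form a probability distribution. It has finite mean and positive mass at $1$. By (\ref{renew}) and induction, $\kappa_t\varrho^t$ dominates its renewal sequence. That sequence is positive and tends to the reciprocal of the mean \cite[Ch.~XIII]{feller}. Hence $\mathcal E_t\le1/\kappa_t\le C_0\varrho^t$.

Now let $\nu_\ast$ be diffuse. Take $0<\alpha'<\alpha$, and define $\vartheta',\varrho'$ from $\alpha'$ in the same way. Since $\gamma_t\ge p_1\kappa_{t-1}\to\infty$, Lemma~\ref{lem2} gives $\kappa_t\le\vartheta'\gamma_t$ for all large $t$. Induction in (\ref{renew}) then yields $\kappa_t\le C'(\varrho')^{-t}$. As $\gamma_t\le\kappa_t/\vartheta$, we obtain $\mathcal E_t\ge c'(\varrho')^t$. Letting $\alpha'\uparrow\alpha$ proves $\mathcal E_t^{1/t}\to\varrho$.

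An algorithm can add noise to $y$. So, by Theorem~\ref{thm1}, $\psi(\gamma_t)$ is nondecreasing in $\sigma$, with infimum $\mathcal E_t$. Thus $\mathsf T(\varepsilon)\le t$ if $\mathcal E_t<\varepsilon$, and $\mathsf T(\varepsilon)>t$ if $\mathcal E_t>\varepsilon$. This proves (\ref{passes}). \hfill$\square$

\end{document}
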